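# Learning with Many Augmented Classes without Error Accumulation

Claude

*Autonomous unpublished manuscript*

## Abstract

*Learning with augmented classes* (LAC) uses unlabeled data to recognize classes that have no labeled examples. Existing guarantees merge all such classes into one. An open environment, however, keeps producing new classes while the priors of the old ones shift. Iterating the *unbiased risk estimator* (URE) can then amplify errors exponentially in the number of stages.

In this paper, we determine how much amplification is unavoidable. For every matrix $\Theta$ of class priors, the optimal amplification of a small model error equals an explicit number $\kappa(\Theta)$, up to a universal constant. This number is finite as soon as no two classes have proportional priors. Our learner separates the augmented classes without knowing their priors, their number, or when they emerge.

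When each stage brings one new class with prior at least $\gamma$, we attain $2/\gamma$ times the best risk in the model, however many stages there are. For $\gamma\le1/4$, no proper learner improves this factor without exponentially many examples, even if it knows every prior.

## 1 Introduction

A classifier deployed in an open environment will meet classes that were absent from its training set. LAC handles them with unlabeled data from the new environment [3]. Zhang et al. [2] derived a URE for this problem, and Shu et al. [1] extended it to arbitrary losses. Both allow the priors of the known classes to shift.

These results describe one step of class-incremental learning. The larger goal is to repeat that step, so that each augmented class becomes a known class without ever being labeled. The obstacle is that the URE recovers a new class by subtracting the old ones, which were themselves recovered by subtraction. Its coefficients can grow geometrically with the number of stages. It also needs every class prior, and it cannot divide classes that emerge together.

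We ask whether errors must accumulate in this way, and make the following contributions:

- We introduce a condition number $\kappa(\Theta)$ and a learner whose error is $O(\kappa\,\mathrm{OPT}+\kappa^2\cdot\text{complexity}/n)$. It needs only an upper bound on $\kappa$ (Theorem 1).
- We show that the first term is optimal for every prior matrix, and the second in the worst case (Theorem 2).
- For one new class per stage, we give a non-negative risk criterion whose approximation factor does not depend on the number of stages (Theorem 3).
- We show that its factor $2/\gamma$ is exactly optimal among proper learners with subexponential samples, for $\gamma\le 1/4$ (Theorem 4).

## 2 Preliminaries

**Learning with augmented classes over many stages.** There are $T$ stages and an unknown set of classes $\mathcal Y\subseteq[K]$. Stage $t$ has a distribution $P_t$ on $\mathcal X\times\mathcal Y$. The learner receives $n$ independent *unlabeled* examples from each stage. The generalized class shift condition of [1, 2] becomes
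$$P_t(x\in\cdot\,,\,y=s)=\theta_{ts}\,Q_s(\cdot),\tag{1}$$
where $Q_s$ is the distribution of class $s$. The *prior matrix* $\Theta=(\theta_{ts})$ is row-stochastic and has no zero column. A labeled sample of a known class is a stage containing only that class.

The model is a set $\mathcal F$ of classifiers $\mathcal X\to[K]$. A learner is *proper* if it outputs a member of $\mathcal F$. We evaluate one classifier on all stages, so forgetting is penalized:
$$R(f)=\max_t P_t(f(x)\ne y),\qquad R^\star=\inf_{f\in\mathcal F}R(f),\qquad \operatorname{err}(f)=\min_\pi R(\pi\circ f).$$
Here $\pi$ ranges over permutations of $[K]$, because augmented classes have no given names. If $\operatorname{err}(f)<1/2$, the label of a known class is the one that $f$ predicts most often on that class.

**The benchmark.** We allow (1) to hold only approximately. An *ideal model* $M$ consists of a prior matrix, a classifier $f\in\mathcal F$, and distributions $Q_s$ with $Q_s(f=s)=1$. It defines joint distributions $M_t$ through (1). Set
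$$\mathrm{OPT}(\Theta)=\inf_{M\text{ with prior matrix }\Theta}\ \max_t\ \mathrm{TV}(P_t,M_t).$$
To ensure that ideal models exist, adjoin for each $s$ a point of probability zero that every $f$ labels $s$.

If (1) holds exactly, then $\mathrm{OPT}(\Theta)=R^\star$. Indeed, $\mathrm{TV}(P_t,M_t)\ge P_t(f\ne y)$, with equality when each $Q_s$ is conditioned on $\{f=s\}$. If that event is null, use the adjoined point.

**Unbiased risk estimator.** Suppose stage $t$ introduces class $t$, so that $\Theta$ is lower triangular. Suppose also that $\theta_{tt}\ge\gamma$, and put $\rho=(1-\gamma)/\gamma$. Iterating the rewrite of [1] gives
$$P_t(f\ne y)=\sum_s\theta_{ts}\sum_r(\Theta^{-1})_{sr}\,P_r(f\ne s),\tag{2}$$
and the URE substitutes empirical probabilities. The absolute row sums $a_s$ of $\Theta^{-1}$ satisfy $a_1=1$ and $a_s\le1/\gamma+\rho\max_{r<s}a_r$. For $\gamma\le1/4$, sampling errors are therefore multiplied by at most $3\rho^{T-1}$. This order of growth occurs for the chain
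$$\theta_{11}=1,\qquad \theta_{tt}=\gamma,\quad\theta_{t,t-1}=1-\gamma\quad(t\ge2).\tag{3}$$

**Confidence bounds.** Let $\Pi$ be the largest number of labelings that $\mathcal F$ induces on $2n$ points. For a failure probability $\delta$, put
$$v=\frac4n\log\frac{24\,T\,\Pi^2}{\delta},\qquad v_+=v+\frac{4K^2}{n}.$$
If $\mathcal F$ has Natarajan dimension $d$, then $\log\Pi=O(d\log(nK))$ [18]. Given a radius $u$ and the empirical distribution $\widehat P_t$, define
$$\underline P_t(A)=\Big(\sqrt{\widehat P_t(A)}-\sqrt u\Big)_+^2,\qquad \overline P_t(A)=\Big(\sqrt{\widehat P_t(A)}+\sqrt u\Big)^2 .$$
We make the usual measurability assumptions.

## 3 The Proposed Method

We first define the condition number and an estimator for arbitrary prior matrices. We then sharpen the analysis when classes emerge one at a time.

### 3.1 A Condition Number for Class Prior Shift

For non-negative numbers $b=(b_{sr})_{s\ne r}$ indexed by classes, define the *flow* and the *imbalance* at stage $t$:
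$$\Phi_t(b)=\sum_{s\ne r}\theta_{ts}b_{sr},\qquad D_t(b)=\sum_{s<r}\big|\theta_{ts}b_{sr}-\theta_{tr}b_{rs}\big|.$$
Write $\Phi=\max_t\Phi_t$ and $D=\max_tD_t$.

**Definition 1.** $\kappa(\Theta)=\sup_{b\ne0}\Phi(b)/D(b)$. For a single class, $\kappa(\Theta)=1$.

Think of $b$ as a Markov chain that confuses the classes. Then $D_t$ measures its failure to satisfy detailed balance for the priors of stage $t$. Thus $\kappa$ is large when some chain moves often and is nearly reversible at every stage. Always $\kappa\ge1$, and fully labeled data ($\Theta=I$) give $\kappa=1$.

**Proposition 1.** *Let $\gamma_\Theta=\min_s\max_t\theta_{ts}$.*

*(a) $\kappa(\Theta)<\infty$ if and only if no two columns of $\Theta$ are proportional.*

*(b) Suppose the classes can be ordered so that each has prior at least $\gamma$ at some stage where all later classes are absent. Then $\kappa(\Theta)\le1+2/\gamma$.*

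*(c) Suppose $\max_t|\theta_{ts}-c\,\theta_{tr}|\ge\sigma>0$ for all $s\ne r$ and $c\ge0$. Then $\kappa(\Theta)\le(1+1/\sigma)/\gamma_\Theta$.*

The proof is in Appendix A. Part (b) covers gradual emergence at unknown times, with arbitrary prior shift in between. Part (c) covers classes that emerge together and later change in different proportions. Neither bound contains $T$ or $K$. No rank condition is needed, so there may be more classes than stages.

### 3.2 A Prior-Free Estimator

Let $\mathcal A$ consist of the sets $\{x:(f(x),g(x))\in E\}$, where $f,g\in\mathcal F$ and $E\subseteq[K]^2$. With radius $u=v_+$, measure the misfit of an ideal model by
$$\Omega(M)=\max_t\sup_{A\in\mathcal A}\max\big\{0,\ M_t(A)-\overline P_t(A),\ \underline P_t(A)-M_t(A)\big\}.$$

The learner has one parameter $\bar\kappa\ge1$. It considers all ideal models, on any subset of $[K]$, whose prior matrix has condition number at most $\bar\kappa$. It picks one that minimizes $\Omega$ to within $v_+$ and returns its classifier $\widehat f$.

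### 3.3 Theoretical Analysis

**Theorem 1.** *For any $P_1,\dots,P_T$, with probability at least $1-\delta$, every prior matrix $\Theta$ with $\kappa(\Theta)\le\bar\kappa$ satisfies*
$$\operatorname{err}(\widehat f)\le56\,\bar\kappa\,\mathrm{OPT}(\Theta)+320\,\bar\kappa^2v_+ .$$

The proof is in Appendix B. Its idea is to pass from a true class to a fitted class and back. This round trip is a Markov chain on the true classes. If both models fit the data, the chain is nearly reversible at every stage, so it must rarely move.

The theorem also applies to a supervised algorithm that has no capacity bound. Suppose it reaches risk $\varepsilon$ from $N$ labeled examples. Following [19], let $\mathcal F$ be its outputs on all labelings of $N$ held-out inputs. Then $R^\star\le\varepsilon$ and $\log\Pi\le N\log K$.

The following lower bounds hold even for improper learners that know $\Theta$.

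**Theorem 2.** *(a) Let $\Theta$ be any prior matrix with at least two classes and $\kappa=\kappa(\Theta)<\infty$. Let $0<\varepsilon\le\gamma_\Theta/(4\kappa)$. There are a model with $|\mathcal F|=2$ and two instances such that:*

- *their input distributions agree at every stage;*
- *both have $\mathrm{OPT}(\Theta)\le\varepsilon$;*
- *every classifier $h$ has $\operatorname{err}(h)\ge\kappa\varepsilon$ on one of them.*

*If $\kappa=\infty$, the same holds with $\mathrm{OPT}(\Theta)=0$ and $\operatorname{err}(h)\ge\gamma_\Theta/4$.*

*(b) For all $\kappa\ge2$ and $d,n\ge1$, there are a $2\times2$ prior matrix with condition number $\kappa$ and a model with $|\mathcal F|=2^d$ such that every learner has expected error at least $\min\{1/16,\ \kappa^2d/(96n)\}$ on some instance with $\mathrm{OPT}=0$.*

The proof is in Appendix C. Together, Theorems 1 and 2 place the optimal amplification of a small model error between $\kappa(\Theta)$ and $56\kappa(\Theta)$, for every $\Theta$. Knowing the whole prior matrix, instead of only $\kappa$, is worth at most a constant factor.

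They also explain the usual convention in LAC. With one unlabeled stage, all augmented classes have proportional columns, so they cannot be separated. Class prior shift across further stages reveals their partition.

Some input such as $\bar\kappa$ is necessary. Take two points with probabilities $(1\pm\tau)/2$ at one stage and $(1\mp\tau)/2$ at another. They could be two classes with $\mathrm{OPT}=0$ and $\kappa=1/\tau$, or one class with $\mathrm{OPT}=\tau/2$ and $\kappa=1$. Every classifier has error at least $1/2$ under one of these readings.

### 3.4 A Non-Negative Criterion for One New Class per Stage

Now let (1) hold exactly, with $K=T$ and $\Theta$ lower triangular. Each class is named by the stage that introduces it, so no permutation is needed. Write $a\wedge b=\min\{a,b\}$. We treat two regimes, in both of which the priors are unknown.

**(i) Prominent new classes.** Here $\theta_{tt}\ge\gamma$ for a known $\gamma\in(0,1)$, and the old priors are arbitrary. Put
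$$\rho=\frac{1-\gamma}{\gamma},\qquad w=v,\qquad V(g)=\rho\max_tP_t(g>t).$$

**(ii) Roughly balanced classes.** Here $1/\Lambda\le t\,\theta_{ts}\le\Lambda$ for all $s\le t$ and a known $\Lambda$. Put
$$\rho=\Lambda^4,\qquad w=Tv,\qquad V(g)=\Lambda^2\max_t\sum_{r<t}\frac rt\,P_r(g\wedge t=r+1).$$

The observable quantity $V(g)$ controls how often $g$ predicts a class newer than the true one. To detect predictions that are too old, we let another classifier $g$ challenge $f$ and charge it $V(g)$. Define
$$A_t(f,g)=\{x: f(x)\notin[\,g(x)\wedge t,\ t\,]\},$$
$$S(f)=\max\Big\{\frac{V(f)}{\rho},\ \ \max_t\sup_{g\in\mathcal F}\big[P_t(A_t(f,g))-V(g)\big]\Big\}.$$

With radius $u=v$, let $\underline V$ and $\overline V$ be $V$ computed from $\underline P_t$ and $\overline P_t$. The empirical criterion $\widehat S$ replaces $V(f)$, $P_t$ and $V(g)$ above by $\underline V(f)$, $\underline P_t$ and $\overline V(g)$, respectively. Unlike the URE, it is never negative.

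**Theorem 3.** *In either regime, every $f\in\mathcal F$ satisfies*
$$0\le S(f)\le R(f)\le(1+\rho)\big(S(f)+R^\star\big).$$
*With probability at least $1-\delta$, a minimizer $\widehat f$ of $\widehat S$ over $\mathcal F$ satisfies*
$$R(\widehat f)\le2(1+\rho)\big(\sqrt{R^\star}+4\sqrt w\big)^2.$$

The proof is in Appendix D. The approximation factor is $2/\gamma$ in regime (i) and $2(1+\Lambda^4)$ in regime (ii), whatever the number of stages. In regime (i) with $R^\star=0$, a model of Natarajan dimension $d$ needs only $\widetilde O(d/(\gamma\varepsilon))$ examples per stage for risk $\varepsilon$. The hidden dependence on $T$ is logarithmic.

### 3.5 The Value of Knowing the Priors

With known priors and condition (1), the URE eventually attains $R^\star$ itself. One might hope to obtain part of this improvement from polynomially many examples. For proper learners, this is impossible.

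**Theorem 4.** *Let $\gamma\le1/4$, $\rho=(1-\gamma)/\gamma$, $T\ge5$ and $0<\varepsilon\le\gamma^2$. Let $\Theta$ be the chain (3), known to the learner. There are a model with $|\mathcal F|=2$ and two instances, both satisfying (1) with $R^\star=\varepsilon$, with the following property. If*
$$n\le\frac{\rho^{2T-6}}{144\,\varepsilon},$$
*then every proper learner has $R(\widehat f)\ge2R^\star/\gamma$ with probability at least $1/3$ on one of the instances. For arbitrary learners, the same holds with $R^\star/\gamma$.*

The proof is in Appendix E. By (2), the URE attains factor $1+o(1)$ on these instances once $n\gg\rho^{2T}\log T/\varepsilon^2$. Thus both the constant $2/\gamma$ and the exponential base $\rho^2$ are exact.

## 4 Related Work

**Class-incremental learning.** The UREs of [1, 2] and the open-set label shift method of [6] treat all new classes as one. So does the online method of [5]. Mu et al. [4] absorb successive new classes from a stream without labels and evaluate their method empirically. We are not aware of an earlier guarantee for repeated LAC whose amplification factor is independent of the number of stages.

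**Positive-unlabeled learning.** Section 3.4 with $T=2$ is positive-unlabeled learning. A prior-free approach there is to control the error on the known class while rejecting as much unlabeled data as possible [7, 8]. Mansouri and Ben-David [9] give tight approximation factors for an unknown prior, with the test risk as benchmark. Our functional $V$ follows this one-sided idea. The challenger in $S$ allows it to extend to many stages.

**Learning from several unlabeled sets.** With known priors, one can invert the prior matrix and obtain bounds that scale with its inverse [10, 11]. With unknown priors, demixing [12] and latent label shift [13] assume a known number of classes, full column rank, and an irreducibility or anchor condition. These methods seek exact recovery, even for heavily overlapping classes. We seek error comparable to that of the best classifier. This removes those assumptions and replaces the norm of the inverse by $\kappa$, which is exponentially smaller for (3).

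**Techniques.** Section 3.2 uses minimum-distance estimation in the style of Yatracos [14] and Donoho and Liu [15]. The reversibility of a round trip between two variables is familiar from Gibbs sampling [16].

## 5 Conclusion

We characterized how errors are amplified when many augmented classes are learned from unlabeled data under class prior shift. The optimal amplification is of order $\kappa(\Theta)$, and it need not grow with the number of stages. Insisting on vanishing excess risk, in contrast, can cost exponentially many examples.

These results are statistical, and we do not claim that the estimators can be computed efficiently. For improper learners in the setting of Theorem 4, the optimal factor is determined only to lie between $1/\gamma$ and $2/\gamma$.

## Appendix A: Proof of Proposition 1

(a) For each class $s$, evaluating the flow where its prior is largest gives
$$\gamma_\Theta\sum_{r\ne s}b_{sr}\le\Phi(b).\tag{4}$$
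Hence $\{b\ge0:\Phi(b)=1\}$ is compact, and $D$ attains its minimum $1/\kappa$ there. This minimum is zero exactly when some $b\ne0$ satisfies $\theta_{ts}b_{sr}=\theta_{tr}b_{rs}$ for all $t,s,r$. Since no column is zero, that happens exactly when two columns are proportional.

(b) The stage associated with class $s$ gives $\gamma\sum_{r>s}b_{sr}\le D(b)$. Therefore, for every $t$,
$$\Phi_t(b)\le D_t(b)+2\sum_s\theta_{ts}\sum_{r>s}b_{sr}\le(1+2/\gamma)D(b).$$

(c) If $b_{sr}>0$, taking $c=b_{rs}/b_{sr}$ gives $\sigma b_{sr}\le D(b)$. At a stage $t$ where the prior of $s$ is largest,
$$\gamma_\Theta\sum_{r\ne s}b_{sr}\le D_t(b)+\sum_{r\ne s}\theta_{tr}b_{rs}\le(1+1/\sigma)D(b).$$
The flow at any stage is a weighted average of the row sums $\sum_{r\ne s}b_{sr}$, so the claim follows. ∎

## Appendix B: Proof of Theorem 1

We use the relative deviation inequalities of Vapnik and Chervonenkis [17, Theorem 5.1]. Suppose a family of sets induces at most $G$ subsets on any $2n$ points, and let $u\ge\frac4n\log(4G/\delta')$. Then each of
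$$P(A)-\widehat P(A)\le\sqrt{uP(A)},\qquad \widehat P(A)-P(A)\le\sqrt{u\widehat P(A)}$$
holds for the whole family with probability at least $1-\delta'$. Together they give $|\sqrt{P(A)}-\sqrt{\widehat P(A)}|\le\sqrt u$.

Take $\delta'=\delta/(2T)$. With probability at least $1-\delta$, at every stage and for every set in the family,
$$\underline P_t(A)\le P_t(A)\le\overline P_t(A)\le\Big(\sqrt{\underline P_t(A)}+2\sqrt u\Big)^2.\tag{5}$$
For $\mathcal A$ we have $G\le2^{K^2}\Pi^2$, so $u=v_+$ suffices.

**Lemma 1.** *Let $M,M'$ be ideal models with classifiers $f,f'$ and condition numbers at most $\bar\kappa$. Put $\eta=1/(2\bar\kappa)$. Suppose that, for every $t$ and every union $A$ of cells $\{f=s,f'=a\}$,*
$$|M_t(A)-M'_t(A)|\le\eta\min\{M_t(A),M'_t(A)\}+\zeta.\tag{6}$$
*Then a single permutation $\pi$ satisfies $M_t(\pi\circ f'\ne f)\le22\bar\kappa\zeta$ for all $t$.*

*Proof.* Let $\mathcal Y,\mathcal Y'$ be the class sets of the two models. Redirect all values of $f$ outside $\mathcal Y$ to one member of $\mathcal Y$, and do the same for $f'$ and $\mathcal Y'$. This preserves (6) and the support conditions. It changes $f$ on an $M_t$-null set. It changes $f'$ on an $M'_t$-null set, whose $M_t$-probability is at most $\zeta$. We add this $\zeta$ at the end.

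Let $\varphi$ be a function of $(f,f')$ with values in $[-1,1]$. Integrating (6) over the level sets of its positive and negative parts gives
$$|\mathbb E_{M_t}\varphi-\mathbb E_{M'_t}\varphi|\le\eta\,\mathbb E_{M_t}|\varphi|+2\zeta.\tag{7}$$

Define the stochastic matrices
$$B_{sa}=Q_s(f'=a),\qquad C_{as}=Q'_a(f=s),\qquad b=BC.$$
None of them depends on $t$. The cell $\{f=s,f'=a\}$ has probability $\theta_{ts}B_{sa}$ under $M_t$ and $\theta'_{ta}C_{as}$ under $M'_t$. In particular,
$$\Phi_t(b)=\sum_s\theta_{ts}(1-b_{ss})=\mathbb E_{M_t}[1-C_{f'f}].\tag{8}$$

Fix $t$. Let $\xi_{sr}=\operatorname{sign}(\theta_{ts}b_{sr}-\theta_{tr}b_{rs})$, an antisymmetric matrix, and let $\varphi(s,a)=\sum_r\xi_{sr}C_{ar}$. Then
$$\mathbb E_{M_t}\varphi=\sum_{s,r}\xi_{sr}\theta_{ts}b_{sr}=D_t(b),\qquad \mathbb E_{M'_t}\varphi=\sum_a\theta'_{ta}\sum_{s,r}\xi_{sr}C_{as}C_{ar}=0.$$
Also $|\varphi(s,a)|\le1-C_{as}$. Thus (7) and (8) give $D_t(b)\le\eta\Phi_t(b)+2\zeta$. Maximizing over $t$ and using Definition 1,
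$$\Phi(b)\le\bar\kappa D(b)\le\tfrac12\Phi(b)+2\bar\kappa\zeta.$$
So $\Phi(b)\le4\bar\kappa\zeta$. By (8) and Markov's inequality,
$$M_t(C_{f'f}\le1/2)\le8\bar\kappa\zeta.$$

Exchanging the two models gives $M'_t(B_{ff'}\le1/2)\le8\bar\kappa\zeta$. By (6) and $\eta\le1/2$,
$$M_t(B_{ff'}\le1/2)\le12\bar\kappa\zeta+\zeta.$$

Match $a$ to $s$ when both $B_{sa}>1/2$ and $C_{as}>1/2$. Since $B$ and $C$ are stochastic, this is a partial bijection. Extend it to a permutation $\pi$ of $[K]$. Outside the two events just bounded, $\pi(f')=f$. The total error is at most $20\bar\kappa\zeta+2\zeta\le22\bar\kappa\zeta$. ∎

To prove the theorem, assume (5) and put $\varepsilon=\mathrm{OPT}(\Theta)+v_+$. Every ideal model satisfies $\Omega(M)\le\max_t\mathrm{TV}(P_t,M_t)$. Hence the fitted model $M'$ has $\Omega(M')\le\varepsilon$. Choose an ideal model $M$ with prior matrix $\Theta$ and $\max_t\mathrm{TV}(P_t,M_t)\le\varepsilon$.

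For $A\in\mathcal A$, both $M_t(A)$ and $M'_t(A)$ lie in $[\underline P_t(A)-\varepsilon,\ \overline P_t(A)+\varepsilon]$. Moreover, (5) gives
$$\overline P_t(A)\le(1+\eta)\underline P_t(A)+4(1+1/\eta)v_+.$$
So (6) holds with $\zeta=\frac52\varepsilon+12\bar\kappa v_+$. Since $y=f(x)$ under $M_t$, Lemma 1 yields, for every $t$,
$$P_t(\pi\circ\widehat f\ne y)\le\varepsilon+22\bar\kappa\zeta\le56\bar\kappa\,\mathrm{OPT}(\Theta)+320\bar\kappa^2v_+.\qquad∎$$

## Appendix C: Proof of Theorem 2

(a) By Appendix A and scaling, choose $b$ with $D(b)=2\varepsilon$ and $\Phi(b)=2\kappa\varepsilon\le\gamma_\Theta/2$. If $\kappa=\infty$, choose $D(b)=0$ and $\Phi(b)=\gamma_\Theta/2$. By (4), $b$ extends to a stochastic matrix with $b_{ss}\ge1/2$.

Let $\mathcal Y=[K]$ and $\mathcal X=\mathcal Y^2$, and let $\mathcal F$ consist of the coordinate maps $f_1,f_2$. Define
$$\mu^1_t(s,r)=\theta_{ts}b_{sr},\qquad \mu^2_t(s,r)=\theta_{tr}b_{rs}.$$
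The laws $\mu^i_t$ are the input distributions of an ideal model with prior matrix $\Theta$ and classifier $f_i$. Also $\mathrm{TV}(\mu^1_t,\mu^2_t)=D_t(b)$.

In instance $i$, draw $x$ from $\nu_t=(\mu^1_t+\mu^2_t)/2$ and label it $f_i(x)$. The two instances have the same input distributions, and both have $\mathrm{OPT}(\Theta)\le D(b)/2$.

Each diagonal entry of $b$ is largest in its row. So every permutation $\pi$ satisfies
$$\mu^1_t(\pi\circ f_1\ne f_2)=\sum_s\theta_{ts}(1-b_{s\pi(s)})\ge\Phi_t(b).$$
The same holds for $\mu^2_t$, using $\pi^{-1}$, and hence for $\nu_t$.

Let $\pi_i$ be an optimal relabeling of $h$ in instance $i$. Wherever both relabeled predictions are correct, $\pi_2\pi_1^{-1}(f_1)=f_2$. The errors of $h$ in the two instances therefore sum to at least $\Phi(b)$. This proves (a).

(b) Put $\tau=1/\kappa$. Let class 1 have priors $(1+\tau)/2$ and $(1-\tau)/2$ at the two stages. With $p=(b_{12}+b_{21})/2$ and $q=|b_{12}-b_{21}|/2$, we have $\Phi=p+\tau q$ and $D=q+\tau p$. So $\kappa(\Theta)=1/\tau$.

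The inputs are $a_1,a_2$ and the pairs $(i,\pm1)$ for $i\in[d]$. Let $\beta=\min\{1/2,\ d/(12n\tau^2)\}$, and draw $\omega$ uniformly from $\{\pm1\}^d$. Class $s$ puts mass $1-\beta$ on $a_s$. Class 1 puts mass $\beta/d$ on each $(i,\omega_i)$, and class 2 does so on each $(i,-\omega_i)$. Let $\mathcal F$ consist of the resulting $2^d$ labelings.

Flipping one $\omega_i$ changes the law of the data by a Kullback–Leibler divergence of
$$2n\,\frac{\beta\tau}{d}\log\frac{1+\tau}{1-\tau}\le\frac{6n\beta\tau^2}{d}\le\frac12.$$
By Pinsker's inequality, every estimate of $\omega_i$ is wrong with probability at least $1/4$.

Given the output $h$, set $\widehat\omega_i=1$ exactly when $h(i,1)=h(a_1)$, and $\widehat\omega_i=-1$ otherwise. Averaged over the two stages, each $(i,1)$ has mass $\beta/(2d)$, and $a_1$ has mass at least $\beta/2$. Any relabeling of $h$ either misclassifies $a_1$ or misclassifies every $(i,1)$ with $\widehat\omega_i\ne\omega_i$. Hence
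$$\operatorname{err}(h)\ge\frac\beta{2d}\,\big|\{i:\widehat\omega_i\ne\omega_i\}\big|.$$
The expectation of the right-hand side is at least $\beta/8$. ∎

## Appendix D: Proof of Theorem 3

**Lemma 2.** *In either regime, $P_t(y<g\wedge t)\le V(g)\le\rho R(g)$ for all $g$ and $t$.*

*Proof.* In regime (i), $\gamma\,Q_s(g>s)\le P_s(g>s)$. Hence
$$P_t(y<g\wedge t)=\sum_{s<t}\theta_{ts}Q_s(g>s)\le\frac{1-\gamma}\gamma\max_sP_s(g>s)=V(g).$$
A prediction above $s$ is always wrong at stage $s$, so $V(g)\le\rho R(g)$.

In regime (ii), compare
$$P_t(y<g\wedge t)=\sum_{r<t}\sum_{s\le r}\theta_{ts}\,Q_s(g\wedge t=r+1)$$
with
$$\sum_{r<t}\frac rtP_r(g\wedge t=r+1)=\sum_{r<t}\sum_{s\le r}\frac{r\theta_{rs}}t\,Q_s(g\wedge t=r+1).$$
All coefficients in the two double sums lie in $[1/(\Lambda t),\Lambda/t]$. The sums therefore differ by a factor of at most $\Lambda^2$, and the first is at most $R(g)$. ∎

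If $x\in A_t(f,g)$ and $f(x)=y\le t$, then $y<g(x)\wedge t$. By Lemma 2, $P_t(A_t(f,g))\le R(f)+V(g)$. Together with $V(f)\le\rho R(f)$, this proves $S(f)\le R(f)$.

Conversely, suppose $g(x)=y\le t$, $x\notin A_t(f,g)$ and $f(x)\ne y$. Then $y<f(x)\le t$. Lemma 2 therefore gives
$$P_t(f\ne y)\le R(g)+P_t(A_t(f,g))+V(f).\tag{9}$$
Substitute $P_t(A_t(f,g))\le S(f)+\rho R(g)$ and $V(f)\le\rho S(f)$. Taking the infimum over $g$ proves the first claim.

For the second claim, the sets evaluated at stage $t$ have one of the forms $A_t(f,g)$, $\{g>t\}$ or $\{g=t+1\}$. They induce at most $3\Pi^2$ subsets on $2n$ points. So (5) holds with $u=v$, with probability at least $1-\delta$. On this event, $\underline V\le V\le\overline V$ and $\widehat S\le S$.

The functional $V$ is a maximum of non-negative combinations of probabilities, each with total weight at most $\rho w/v$. By (5) and Minkowski's inequality,
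$$\sqrt{\overline V}\le\sqrt{\underline V}+2\sqrt{\rho w}.$$

The criterion $\widehat S$ takes finitely many values, so a minimizer exists. Fix $g\in\mathcal F$, and put $\varepsilon=R(g)$ and $\varepsilon_1=(\sqrt\varepsilon+2\sqrt w)^2$. Then $\widehat S(\widehat f)\le\widehat S(g)\le\varepsilon$. Thus $\underline V(\widehat f)$ and $\underline V(g)$ are at most $\rho\varepsilon$, so $\overline V(\widehat f)$ and $\overline V(g)$ are at most $\rho\varepsilon_1$. It follows that
$$\underline P_t(A_t(\widehat f,g))\le\varepsilon+\overline V(g)\le(1+\rho)\varepsilon_1.$$
By (5) and $v\le w$,
$$P_t(A_t(\widehat f,g))\le(1+\rho)(\sqrt\varepsilon+4\sqrt w)^2.$$
The other two terms of (9) sum to at most $(1+\rho)\varepsilon_1$. Adding these bounds and letting $R(g)\to R^\star$ completes the proof. ∎

## Appendix E: Proof of Theorem 4

**The instances.** Note that $\rho\ge3$ and $1/\gamma=1+\rho$. The inputs are $a_1,\dots,a_T$ and four special points $x_1,x_2,e_1,e_2$. Give the special points weights $m(x_i)=\rho\varepsilon$ and $m(e_i)=\varepsilon$, which sum to $2\varepsilon/\gamma$.

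In instance $i\in\{1,2\}$, call $x_i,e_i$ *even* and the other two special points *odd*. For a special point $z$, set
$$Q_s(z)=\frac{m(z)}\gamma\,\rho^{s-T}\,\mathbf 1[T-s\text{ has the parity of }z]+\frac\varepsilon8\,\mathbf 1[s=1].$$
In either instance, these masses sum to $\varepsilon\gamma^{-2}\rho^{s-T}+\frac\varepsilon2\mathbf 1[s=1]\le1$. Put the remaining mass of $Q_s$ on $a_s$.

**Indistinguishability.** Let $t\ge2$. Exactly one of $T-t$ and $T-t+1$ has the parity of $z$. Since $(1-\gamma)/\rho=\gamma$, either case gives
$$P_t(z)=m(z)\rho^{t-T}+(1-\gamma)\frac\varepsilon8\,\mathbf 1[t=2].$$
So the input distributions of the two instances agree at every stage except the first. At the first stage, their $\chi^2$-divergence is at most
$$\frac8\varepsilon\sum_z\Big(\frac{m(z)}\gamma\rho^{1-T}\Big)^2=16\varepsilon(1+\rho^2)(1+\rho)^2\rho^{2-2T}\le32\,\varepsilon\rho^{6-2T}.$$
The Kullback–Leibler divergence is no larger. By Pinsker's inequality and the bound on $n$, the two laws of the data are within total variation $1/3$.

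**The model.** Let $\mathcal F=\{f_1,f_2\}$, where $f_i(a_s)=s$ and, with $j=3-i$,
$$f_i(x_i)=T,\qquad f_i(e_i)=T-2,\qquad f_i(x_j)=f_i(e_j)=T-1.$$
In instance $i$, the errors of $f_i$ are as follows.

- At stage $T$, even points have class $T$ and odd points have class $T-1$. Only $e_i$ is misclassified, with mass $\varepsilon$.
- At stage $T-1$, even points have class $T-2$ and odd points have class $T-1$. Only $x_i$ is misclassified, with mass $\varepsilon$.
- At stages $3,\dots,T-2$, the special points have total mass at most $2(1+\rho)\rho^{-2}\varepsilon\le\frac89\varepsilon$.
- At stage 2, their mass is at most $2(1+\rho)\rho^{-3}\varepsilon+\varepsilon/2<\varepsilon$.
- At stage 1, their mass is at most $(1+\rho)^2\rho^{-4}\varepsilon+\varepsilon/2<\varepsilon$.

Thus $R(f_i)=\varepsilon$. The other classifier $f_j$ misclassifies all four special points at stage $T$, so $R(f_j)\ge2\varepsilon/\gamma$. Hence $R^\star=\varepsilon$.

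**Conclusion.** A proper learner's probabilities of choosing the wrong classifier in the two instances sum to at least $2/3$. One of them is at least $1/3$.

For an arbitrary output $h$, the two instances give different labels to all four special points at stage $T$. Its two risks therefore sum to at least $2\varepsilon/\gamma$, so every output has risk at least $\varepsilon/\gamma$ in some instance. The two failure probabilities again sum to at least $2/3$. ∎
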